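# Limits of lifted formulations for the close-enough TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far lift-and-project can strengthen the conic formulations of the Close-Enough Traveling Salesman Problem (CETSP) given by Araya, Angulo, and Castro. For the arc-based and perspective-based formulations, with subtour elimination written in the arc variables, the integrality gap remains unbounded under multipliers of degree linear in the number $n$ of locations. This holds for the Lasserre hierarchy, on unit disks, with all inequalities of the TSP polytope available. We then admit sequence variables and consider multipliers that are polynomials in the discrete variables. For every fixed degree $k\ge2$, the worst-case gap is $\Theta(n^{3/8})$. For the strongest lift of this kind, the degree needed for a polylogarithmic gap is $n^{1/6}$, up to logarithmic factors. The planar instances behind these last two lower bounds contain nested disks. For equal radii, degree two already gives a gap of $O(\log^3 n)$.

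**Keywords:** Traveling Salesman Problem, Perspective Formulation, Lift-and-Project, Integrality Gap

## 1 Introduction

The Close-Enough Traveling Salesman Problem (CETSP) asks for a shortest closed curve that meets each of $n$ disks in the plane. Araya et al. [1] give three mixed-integer second-order cone formulations for it: an arc-based one (ABF), a perspective-based one (PBF), which builds on graphs of convex sets [2, 3], and a sequence-based one (SBF). They prove that PBF dominates ABF and that SBF is incomparable with both. The average root gaps in their experiments are about 100%, 51%, and 82%, respectively.

PBF is obtained by multiplying conic constraints by single binary variables. The natural way to improve it is to multiply by polynomials of higher degree, as in the hierarchies of Sherali and Adams [4], Çezik and Iyengar [5], and Lasserre [6].

The limits of such lifts have been studied for the TSP on points. Watson [7] and Cheriyan et al. [8] prove constant gaps for lifts of the subtour relaxation. Gutekunst and Williamson [9] prove unbounded gaps for specific semidefinite relaxations. Pelleriti and Pokutta [10] show that linear or semidefinite formulations of the metric TSP need exponential size to achieve a factor of 1.0088. For points in a metric space, however, the subtour relaxation already has a bounded gap. For neighborhoods, the unlifted relaxation is known to be arbitrarily weak [1, 2], but we know of no bounds for higher levels.

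In this paper, we show that lifts in the arc variables keep an unbounded gap up to degree $(n-4)/8$. With sequence variables, and multipliers depending on the discrete variables, degree two reduces the gap to $O(n^{3/8})$. Our main result is that no fixed degree improves this order. We also determine, up to logarithmic factors, the degree at which the gap of the strongest such lift becomes polylogarithmic.

Several tools are borrowed. Viewing multipliers as functions parallels dual decision rules [11]. The ladder in Section 4 is the parity gadget for connectivity used by Dürr et al. [12]. Our use of Markov's polynomial inequality follows Nisan and Szegedy [13], and quantum algorithms have been used before to build nonnegative polynomials [14].

Section 2 fixes the notation and Section 3 defines the lifts. Sections 4 and 5 treat arc-based and sequence-based lifts, and Section 6 concludes. The proofs are in the appendices.

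## 2 Problem description

Location $i\in N=\{1,\dots,n\}$ has as its neighborhood the closed disk with center $c_i$ and radius $r_i\ge0$. Location 1 is the depot, with $r_1=0$. We write $\mathrm{OPT}$ for the optimal length, assume that it is positive, and set
$$m_{ij}=\max\{0,\|c_i-c_j\|-r_i-r_j\},\qquad m^*=\max_j m_{1j}>0.$$

A tour is a permutation $\pi$ with $\pi(1)=1$, which visits $\pi(t)$ at stage $t$. Stages are cyclic. The sequence variable $z_{it}$ indicates that $\pi(t)=i$, and the arc variables are $x_{ij}=\sum_t z_{it}z_{j,t+1}$.

Both ABF and PBF minimize $\sum d_{ij}$ over tours $x$ and $d\ge0$. ABF imposes
$$\|p_i-c_i\|\le r_i,\qquad \|p_i-p_j\|\le d_{ij}+(r_i+\|c_i-c_j\|+r_j)(1-x_{ij}).$$
PBF uses copies of the points and imposes
$$\|p_l^{ij}-x_{ij}c_l\|\le x_{ij}r_l\ \ (l=i,j),\qquad \|p_i^{ij}-p_j^{ij}\|\le d_{ij},\qquad \sum_j p_i^{ij}=\sum_j p_i^{ji}.$$
SBF minimizes $\sum d_t$ over tours $z$ and $d\ge0$, subject to
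$$\|q_{t+1}-q_t\|\le d_t,\qquad \Big\|q_t-\sum_i z_{it}c_i\Big\|\le\sum_i z_{it}r_i.$$

## 3 Lifted formulations

For a tour $\pi$ and vectors $\rho_1,\dots,\rho_n\in\mathbb R^2$, let $\Delta_t=\rho_{t-1}-\rho_t$ and
$$\Phi(\pi,\rho)=\min_q\sum_t\rho_t^\top(q_{t+1}-q_t)=\sum_t\big(c_{\pi(t)}^\top\Delta_t-r_{\pi(t)}\|\Delta_t\|\big),\tag{1}$$
where $q_t$ ranges over the neighborhood of $\pi(t)$. If every $\|\rho_t\|\le1$, this is a lower bound on the length of the tour. It is the dual function underlying the cuts in [1].

A *sequence rule of degree $k$* consists of vector polynomials $\rho_t(z)$ of degree at most $k$, with $\|\rho_t(z)\|\le1$ at every tour. Define
$$B_k=\max_\rho\min_\pi\Phi(\pi,\rho(z)),\qquad \Gamma_k(n)=\sup\frac{\mathrm{OPT}}{B_k},$$
where the maximum is over such rules and the supremum is over instances with $n$ locations.

An *arc rule of degree $k$* consists of vector polynomials $\gamma_{ij}(x)$ of degree at most $k$, with $\|\gamma_{ij}(x)\|\le1$ at every tour using $(i,j)$. We put $\rho_t=\gamma_{\pi(t)\pi(t+1)}(x)$ in (1) and denote the supremum of the resulting bounds by $A_k$. Both definitions grant an exact minimization over tours.

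We measure a lift by the bounds that its dual solutions certify. A *certificate* of a bound $\lambda$ assigns a polynomial multiplier to each constraint that contains point or distance variables. At every tour, the multipliers must lie in the corresponding dual cones. Moreover, the objective minus $\lambda$ must be at least the sum of the multiplied constraints, for all values of the point and distance variables. Dual solutions of lifts that multiply by products or squares of polynomials in the discrete variables have this form.

**Proposition 1.** *Consider a certificate of $\lambda$ with multipliers of degree at most $k$.*

*(a) For SBF with multipliers in $z$, we have $\lambda\le B_k$.*

*(b) For ABF or PBF with multipliers in $x$, we have $\lambda\le A_k$.*

*(c) For any of the three formulations, with multipliers in $x$, $z$, and the usual ordering or commodity-flow variables, we have $\lambda\le B_{3k+2}$.*

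## 4 Arc-based lifts

For ABF and PBF, we can also treat multipliers that involve the continuous variables. Let $\mathcal S$ be the set of integer solutions of either formulation when subtours are allowed. Consider an inequality
$$\sum d_{ij}-\lambda\ \ge\ \sum_\nu h_\nu\,\ell_\nu(x)\qquad\text{on }\mathcal S.\tag{2}$$
Here, each $\ell_\nu$ is affine and nonnegative on tours, and each $h_\nu$ is a polynomial in all the variables that is nonnegative on $\mathcal S$. If subtour elimination is written in $x$, every Sherali–Adams or Lasserre certificate yields (2), because its remaining terms are nonnegative on $\mathcal S$.

**Proposition 2.** *Let $n\ge12$ be even and $0<\epsilon<1$. There is an instance with unit non-depot radii, no neighborhood contained in another, and $\mathrm{OPT}\ge2$, such that for all $k\le(n-4)/8$:*

*(a) $A_k\le2\epsilon$;*

*(b) if (2) holds with all $\deg h_\nu\le k$, then $\lambda\le2\epsilon$.*

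The instance consists of the depot, one distant disk, and many disks between them. We arrange the locations in a ladder whose arcs form one cycle or two, depending on a parity. Multipliers of low degree cannot detect this parity, so they cannot show that the tour must travel to the distant disk.

## 5 Sequence-based lifts

### 5.1 Lifts of fixed degree

Sequence variables allow a rule to compare two locations that are many stages apart. This already gives a finite gap.

**Proposition 3.** *Every instance satisfies $\mathrm{OPT}\le Cn^{3/8}B_2$, where $C$ is an absolute constant.*

**Remark.** *The proof only multiplies constraints of SBF by products of at most two variables $z_{it}$, and only squares affine functions of $z$. The guarantee therefore holds for a semidefinite program of polynomial size: the second Sherali–Adams level of SBF, with the moment matrix of $(1,z)$ required to be positive semidefinite.*

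Our main result is a matching lower bound.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for all $n\ge2$ and $k\ge1$,*
$$\Gamma_k(n)\ \ge\ c\,\max\Big\{\frac{n^{3/8}}{k^6},\ \frac{n^{1/3}}{k^2}\Big\}.$$

**Corollary 1.** *For every fixed $k\ge2$, we have $\Gamma_k(n)=\Theta(n^{3/8})$.*

The first bound uses a square grid of $W^3$ points and $\Theta(W^4)$ large disks. The grid is cut into $W$ lanes, each with $W$ cells of $W$ points. The lanes are visited in random order, as are the points within each cell, and the large disks fill the stages in between. A rule of fixed degree certifies only $O(W^{3/2})$, the order of the diameter of the grid, whereas $\mathrm{OPT}\ge W^3$. By Proposition 1(c), the same order of gap holds for PBF lifted with flow variables.

### 5.2 Lifts of growing degree

By the second bound in Proposition 4, a polylogarithmic gap requires degree $n^{1/6}/(\log n)^{O(1)}$. This exponent is also exact.

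**Proposition 5.** *For some $k=O(n^{1/6}\log n\log\log n)$, we have $\Gamma_k(n)=O(\log^2n)$.*

This statement concerns $B_k$. We do not claim that the Lasserre relaxation of the same degree attains it.

### 5.3 The role of the radii

On the class of instances used in Proposition 2, sequence rules of degree two are effective.

**Proposition 6.** *If all non-depot radii are equal and positive, then $\mathrm{OPT}=O(\log^3n)\,B_2$.*

**Remark.** *The large disks in Proposition 4 contain other neighborhoods, so the preprocessing in [1, Section 7.1] would delete them. For balls in $\mathbb R^3$, the lower bounds also hold without nested neighborhoods (Appendix C.4).*

## 6 Conclusions

Although PBF has the smallest root gaps in the experiments of [1], lifting it in the arc variables gives no finite guarantee below linear degree. Lifting SBF in its discrete variables gives a gap of order $n^{3/8}$ at degree two, and this is optimal among all fixed degrees. It remains open what the fixed-degree gap is for planar instances without nested disks, and whether it is bounded for equal radii.

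## Appendix A Proofs for Sections 3 and 4

*Proof of Proposition 1.* Fix a tour. Write the multiplied distance constraint of its $t$-th step as $\alpha_td-\rho_t^\top(q_{t+1}-q_t)$, where $d$ is the distance variable of the step and $\|\rho_t\|\le\alpha_t$. This variable appears elsewhere only in the objective and in $d\ge0$. Comparing its coefficients gives $\alpha_t\le1$.

Now substitute any feasible points and set all distance variables to zero. Every constraint holds, except possibly the distance constraints of the steps. Hence $\lambda\le\sum_t\rho_t^\top(q_{t+1}-q_t)$, and so $\lambda\le\Phi(\pi,\rho)$. This proves (a) and (b).

For (c), each listed variable equals, on tours, a polynomial of degree at most three in $z$. For example, the flow to location $l$ on arc $(i,j)$ is $\sum_{t<s}z_{it}z_{j,t+1}z_{ls}$. Passing from arcs to stages through $\rho_t=\sum_{i,j}z_{it}z_{j,t+1}\gamma_{ij}$ adds two to the degree. □

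*Proof of Proposition 2.* Place the depot at $(-\epsilon,0)$ and a *distant* unit disk at $(2,0)$. The other unit disks have distinct centers $(1-\eta,0)$ with $0\le\eta<\epsilon$. They contain $P=(0,0)$ and $P'=(1,0)$, but not the depot. The distant disk contains $P'$, and $\mathrm{OPT}\ge2+2\epsilon$.

Let $L=n/2$. Name the locations $(l,u)$, with level $l\in\mathbb Z_L$ and $u=\pm1$, so that $(0,1)$ is the depot and $(0,-1)$ is the distant disk. For $s\in\{\pm1\}^L$, let $x(s)$ use the arcs $(l,u)\to(l+1,us_l)$. The map $x(s)$ is affine. It gives a tour if $\prod s_l=-1$, and two cycles otherwise. If the locations are numbered by level, these tours also satisfy the symmetry-breaking inequality of [1].

(a) Draw $s$ uniformly subject to $\prod s_l=-1$, and let $\nu=\lfloor L/2\rfloor$. The tour passes through the levels twice. On the first lap, visit levels $1,\dots,\nu$ at $P$. Then remain at $P'$ through level $\nu$ of the second lap, and visit the remaining locations at $P$. These points are feasible.

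The two arcs at the depot contribute at most $2\epsilon$ to the sum minimized in (1). The only other contribution is
$$s_0\cdots s_{\nu-1}\,(P'-P)^\top(\gamma^+-\gamma^-),$$
where $\gamma^\pm$ is the vector assigned to the arc leaving $(\nu,\pm1)$. It is a polynomial in $s$ of degree at most $k+1<\nu\le L-\nu$. A product of distinct signs has mean zero unless it contains none or all of them. The displayed term therefore has mean zero, and some tour has $\Phi\le2\epsilon$.

(b) Draw $y_1,\dots,y_{L-1}\in\{\pm1\}$ uniformly, and set $y_0=y_L=1$ and $s_l=y_ly_{l+1}$. Visit the non-depot locations of the depot's cycle at $P$, and the other cycle at $P'$. This gives a point of $\mathcal S$ of cost $2\epsilon$, in which every variable depends on at most two of the $y_l$.

Let $h$ be one of the multipliers, and assume $\mathbb Eh>0$, since otherwise it vanishes at all these points. It has degree at most $2k$ in $y$. As $h\ge0$, its Fourier coefficients are at most $\mathbb Eh$ in absolute value. Thus
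$$h(y)\le\mathbb Eh\sum_{i\le2k}\binom{L-1}{i}\le2^{L-2}\,\mathbb Eh,$$
because $2k\le(L-2)/2$. After reweighting the distribution by $h$, each value of $s$ therefore has probability at most $1/2$.

By [15], a vector in $[0,1]^L$ lies in the convex hull of the binary vectors of odd weight if and only if its $\ell_1$-distance from every binary vector of even weight is at least one. The random vector $(\mathbf 1-s)/2$ has even weight. Under the reweighted distribution, it differs from any fixed even vector in at least two entries with probability at least $1/2$. Its mean thus satisfies the criterion.

It follows that $\mathbb E[hx]/\mathbb Eh$ is a convex combination of tours, so $\mathbb E[h_\nu\ell_\nu]\ge0$ for every $\nu$. Taking expectations in (2) gives $\lambda\le2\epsilon$. □

## Appendix B Construction of rules

### B.1 Pairs and separated sets

**Lemma 1.** *Choose at random, independently of the tour, a family of intervals of stages that overlap at most in endpoints. For each interval, suppose that a randomized procedure outputs either nothing or two locations $a,b$ visited in the interval, together with their stages $s<s'$. If the probability of each output is a polynomial in $z$ of degree at most $k$, then $B_k\ge\min_\pi\mathbb E\sum m_{ab}$, where the sum is over the outputs.*

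*Proof.* Discard outputs with $m_{ab}=0$. To any other output, associate the sequence that equals $(c_b-c_a)/\|c_b-c_a\|$ for $s\le t<s'$ and zero elsewhere. Its value under $\Phi$ is $m_{ab}$. Sequences from different intervals have disjoint supports, so their expected sum is a rule of degree $k$. Finally, $\Phi$ is superadditive and positively homogeneous in $\rho$. □

Outputting a fixed pair shows that $B_2\ge m_{ab}$ for all $a,b$. In particular, $B_2\ge m^*$.

A *$\delta$-set* is a set of locations with radii at most $\delta$ and centers pairwise at least $4\delta$ apart. Its members satisfy $m_{ab}\ge\|c_a-c_b\|/2$. If $\nu\ge2$ of its centers lie within distance $d$ of one of them, comparing areas gives $\nu(2\delta)^2\le(d+2\delta)^2\le(3d/2)^2$. Hence
$$d\ge\delta\sqrt\nu.\tag{B1}$$

**Lemma 2.** *Let $\delta_l=2^{-l}m^*$, and let $M_l$ be the largest size of a $\delta_l$-set. Then $\mathrm{OPT}\le320\sum_{l\ge0}\delta_lM_l$.*

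*Proof.* Let $S_l$ be a largest $\delta_l$-set. Every location of radius at most $\delta_l$ has its center within $4\delta_l$ of a center of $S_l$.

We build a connected network. Start with the circle of radius $m^*$ around the depot and one of its radii. This meets every neighborhood of radius greater than $m^*$. Join each center of $S_0$ to the depot, and each center of $S_l$ to a nearest center of $S_{l-1}$. Each segment at level $l$ has length at most $8\delta_l$.

Around each center of $S_l$, add a square grid of side $8\delta_l$ and mesh $\delta_l$, whose length is $144\delta_l$. These grids meet all neighborhoods with radius in $(\delta_l/2,\delta_l]$. Neighborhoods of radius zero are centers of $S_l$ for large $l$, so finitely many levels suffice. Traversing the network twice proves the bound, as $M_0\ge1$ and $2(152+2\pi+1)<320$. □

### B.2 Rules of degree two

*Proof of Proposition 3.* Let $S$ be a $\delta$-set of size $M\ge4$. We claim that
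$$B_2\ge\frac{\delta\sqrt M}{2},\qquad B_2\ge\frac{\delta M^{5/2}}{90\,n^{3/2}}.\tag{B2}$$
The first inequality follows from (B1), applied to a farthest pair.

For the second, let $T=\lceil4n/M\rceil\le5n/M$. Divide the stages into at most $M/2$ intervals of length $T$, padding the last with empty positions. In each interval, inspect a uniformly random position. If it holds some $a\in S$, select a second location in one of the following mutually exclusive ways:

- with probability $1/2$, take the location at an independent uniform position of the interval;
- with probability $1/(4\sqrt{\nu T})$, for each $\nu=1,\dots,T$, take the $\nu$-th nearest other member of $S$ to $a$, if it exists.

Nearness is measured between centers, with ties broken in a fixed way. The probabilities sum to at most one. Output the pair if it consists of distinct members of $S$ visited in the interval. Each output probability is a constant times $z_{as}z_{bs'}$.

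Consider an ordered pair $(a,b)$ of members in one interval, where $b$ is the $\nu$-th nearest to $a$. By (B1), $m_{ab}\ge\delta\sqrt\nu/2$. The pair is selected with probability at least $1/(4T\sqrt{\nu T})$ if $\nu\le T$, and at least $1/(2T^2)$ otherwise. In both cases, it contributes at least $\delta/(8T^{3/2})$.

An interval with $w$ members has $w(w-1)\ge3w-4$ ordered pairs, since $(w-2)^2\ge0$. There are thus at least $3M-2M=M$ pairs in total, and Lemma 1 gives (B2).

Rearranging (B2), every level with $M_l\ge4$ satisfies
$$\delta_lM_l=O\big(\min\{B_2^2/\delta_l,\ B_2^{2/5}(n\delta_l)^{3/5}\}\big).$$
Use the first term when $\delta_l\ge B_2n^{-3/8}$, and the second otherwise. Both sums are geometric and are $O(n^{3/8}B_2)$. Levels with $M_l\le3$ contribute at most $6m^*\le6B_2$. Lemma 2 completes the proof. □

*Proof of Proposition 6.* Scale the radii to one. If $m^*<1$, the circle in Lemma 2 meets all non-depot neighborhoods, and $\mathrm{OPT}\le9B_2$. We may therefore assume $B_2\ge m^*\ge1$.

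Number the stages from zero. Join each $s>0$ to $s-2^l$, where $2^l$ is the largest power of two dividing $s$. For any tour, this defines a spanning tree on the locations of depth at most $h=\lceil\log_2n\rceil$. Let $G$ be its weight under $m$. Edges with the same $l$ span disjoint intervals, so choosing $l$ uniformly gives $B_2\ge\min_\pi G/h$.

Delete the edges of weight at least one. At most $G+1$ components remain, and the centers in each lie within $3h$ of its top center. A square grid of mesh one and side $6h$ around that center meets all neighborhoods of the component. Each deleted edge $ab$ lets us join two grids at cost at most $m_{ab}+4\le5m_{ab}$. Hence $\mathrm{OPT}=O(h^2(G+1))$ for every tour, and $\mathrm{OPT}=O(h^3B_2)$. □

### B.3 Rules of growing degree

*Proof of Proposition 5.* Let $K=\max\{8,\lceil n^{1/3}\rceil\}$, and let $S$ be a $\delta$-set of size $M$. Consider the binary tree of dyadic intervals of stages, with levels $0,\dots,h=\lceil\log_2n\rceil$. We first give a procedure for each node such that, for every tour,
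$$\mathbb E\sum m_{ab}\ge\delta(M-2)/52,\tag{B3}$$
where the sum is over the outputs of all nodes.

*Case $M>K^2$.* Exactly $M-1$ nodes have members of $S$ in both children, and fewer than $M/2$ nodes have length greater than $8n/M$. At each node of length at most $8n/M\le8K$ that contains at least two members, output the first and the last. The total is at least $2\delta(M/2-1)$.

*Case $M\le K^2$.* Each node $I$ receives a box from its parent, and the root receives the whole plane. Let $M_I$ be the number of members with center in this box. If $M_I>0$, the node draws $K$ of them independently and uniformly. It passes to its children the axis-parallel bounding box of the drawn centers that are visited in $I$. Let $\ell_I$ be the longer side of this new box, with $\ell_I=0$ if it is empty. If $\ell_I>0$, the node outputs two members that attain this side, so $m_{ab}\ge\ell_I/2$.

A member visited in $I$ is *lost* at $I$ if it lies in the received box but not in the new one. Order the members that are visited in $I$ and lie in the received box along one of the four axis directions. The $\nu$-th can be lost on that side only if none of the first $\nu$ is drawn. Given the received box, the expected number lost is thus at most
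$$4\sum_{\nu=1}^{M_I}(1-\nu/M_I)^K\le4M_I/K.$$

Follow each member down the tree, and charge it to the first node at which it is lost or $\ell_I=0$. Such a node exists, since $\ell_I=0$ at the leaves. Given its received box, a node has expected charge at most $1+4M_I/K$. For the root, this is at most $1+M/2$.

Any other charged node has a parent $P$ with $\ell_P>0$, and hence $\ell_P\ge2\delta$. By (B1), $M_I\le K\sqrt{M_I}\le\sqrt2K\ell_P/\delta$. The two children of $P$ therefore have a total expected charge of at most $13\,\mathbb E\ell_P/\delta$. Thus $M/2-1\le13\sum_P\mathbb E\ell_P/\delta$, which gives (B3).

It remains to bound the degree. Fix the random draws in advance for every node and every possible box. The output of a node is then determined by at most $4(h+1)$ successive minimum searches, each among at most $8K$ keys. Each key is computed from one value of $\pi$ or $\pi^{-1}$.

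A quantum algorithm finds the minimum of $K'$ keys with probability at least $1/2$ using $O(\sqrt{K'})$ queries [16]. Repeating each search $O(\log h)$ times reproduces the output of the node with probability at least $1/2$, using $q=O(\sqrt K\,h\log h)$ queries. Two further queries find the stages of the pair, which is discarded unless both lie in $I$. The entries of each query operator are affine in $z$, so the output probabilities are polynomials of degree at most $2q+4$ [17].

Choose a level of the tree uniformly. Lemma 1 and (B3) give $\delta M\le2\delta+104(h+1)B_k$ for $k=2q+4$. Use this in Lemma 2 for $l\le h$. The remaining terms of that sum total at most $m^*\le B_k$, so $\mathrm{OPT}=O(h^2B_k)$. □

## Appendix C Proof of Proposition 4

Throughout this appendix, $\kappa=8k^2$ and $e_j$ denotes a unit vector.

### C.1 Reduction to placements

**Lemma 3.** *If $H:\{0,1\}^J\to\mathbb R^2$ has degree at most $k$ and $\|H\|\le U$, then $\sum_j\|H(e_j)-H(0)\|\le\kappa U$.*

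*Proof.* Fix a coordinate of $H$ and a sign. Set to one, independently with probability $p$, each variable whose difference in that coordinate has that sign. Set the others to zero. The expectation of the coordinate is a polynomial in $p$ of degree at most $k$, bounded by $U$ on $[0,1]$. By Markov's polynomial inequality, its derivative at zero has absolute value at most $2k^2U$. This derivative is the sum of the selected differences. Adding the four cases proves the lemma. □

Our instances have the depot at the origin, a set of *sites*, which are distinct lattice points of radius zero, and *fillers*, which are disks of radius $R$ centered at the origin. Thus $\mathrm{OPT}$ is at least the number of sites.

Group the non-depot stages into consecutive *slots* of $Q$ stages, leaving any extra stages to fillers. Slot $j$ lies between boundaries $j-1$ and $j$. A *placement* $\sigma$ maps sites to slots, with at most $Q$ sites per slot. A *profile* is a family of functions $f_b(\sigma)\in\mathbb R^2$, one for each boundary $b$, such that:

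- $\|f_b\|\le1$;
- $f_b$ is a sum of functions, each depending on the slots of at most $k$ sites;
- $\Delta_j(\sigma):=f_{j-1}(\sigma)-f_j(\sigma)$ is zero whenever slot $j$ is empty.

Suppose that binary switches move disjoint groups of sites, and that every setting of the switches respects the capacity $Q$. Then each $f_b$ has degree at most $k$ in the switches, so Lemma 3 applies.

**Lemma 4.** *Let $v\ge0$. Suppose that every profile has an injective placement with $V(\sigma):=\sum_ac_a^\top\Delta_{\sigma(a)}(\sigma)\le v$, where $a$ ranges over the sites. Then $B_k\le v+1$ for all sufficiently large $R$.*

*Proof.* Otherwise, along a sequence $R\to\infty$, there are rules with $\Phi>v+1$ at every tour. By (1), they satisfy $R\|\rho_{t-1}-\rho_t\|\le2\sum_a\|c_a\|$ at every filler stage. As functions on tours, the rules form a compact set. A limit rule $\rho$ does not change across filler stages, and its site terms in (1) sum to at least $v+1$ at every tour.

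Given $\sigma$, draw a uniform tour that visits each site in its assigned slot. Let $f_b(\sigma)$ be the mean of $\rho$ on the step crossing boundary $b$. The first and third properties of a profile are immediate.

For the second, average first over the order of the fillers. In each monomial that is not identically zero on tours, this replaces the filler variables $z_{it}$ by $1-\sum_az_{at}$, up to a constant factor. The result has degree at most $k$ in the site variables. The mean of a monomial in site variables depends only on the slots of the sites that it involves.

Hence $f$ is a profile. It has $V\ge v+1$ at every injective placement, a contradiction. □

### C.2 Lanes

Take the sites $\{0,\dots,WD-1\}^2$, with $W\ge2$. Divide them into $D\times D$ *cells* $C_{iu}$, with corners $o_{iu}=(uD,iD)$ for $0\le i,u<W$. *Lane* $i$ is the union of the cells $C_{iu}$ over $u$.

Divide the slots into $W+1$ consecutive *windows*, each consisting of $W$ consecutive *blocks*. Each block has a *core* of at least $D^2$ slots. Assume $Q\ge W$.

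Define a distribution $\mu$ on injective placements as follows. Assign the lanes to windows by a uniform injection. Then map each cell $C_{iu}$, by an independent uniform injection, into the core of block $u$ in the window of its lane.

For a fixed window $\omega$, let $\beta$ have distribution $\mu$ conditioned on $\omega$ being empty. Let $\beta_i$ be obtained by moving lane $i$ into $\omega$, using fresh injections. Then $\beta_i$ has distribution $\mu$ conditioned on lane $i$ lying in $\omega$.

Write $V=V_1+V_2$, where $V_1$ replaces each $c_a$ by the corner of its cell.

**Lemma 5.** *Every profile satisfies $\mathbb E_\mu V_1\le4\kappa WD$.*

*Proof.* Let $b_0,\dots,b_W$ be the boundaries of the blocks of $\omega$, and put $\xi_{iu}=f_{b_u}(\beta_i)-f_{b_u}(\beta)$. As $Q\ge W$, any subset of the lanes can be moved into $\omega$ simultaneously. Lemma 3 gives $\sum_i\|\xi_{iu}\|\le\kappa$ for every $u$.

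Since $f_{b_u}(\beta)$ does not depend on $u$, the contribution of lane $i$ to $V_1(\beta_i)$ is
$$\sum_{u=0}^{W-1}o_{iu}^\top(\xi_{iu}-\xi_{i,u+1})\le WD\|\xi_{i0}\|+\sqrt2\,WD\|\xi_{iW}\|+D\sum_{u=1}^{W-1}\|\xi_{iu}\|,$$
by summation by parts. The sum over $i$ is at most $4\kappa WD$. There are $W+1$ windows, and a lane lies in each with probability $1/(W+1)$. □

Take $D=1$, one slot per block, and $Q=W$. This is possible whenever $n\ge1+W^2(W+1)$. Then $V_2=0$, so Lemmas 4 and 5 give $B_k\le4\kappa W+1$, while $\mathrm{OPT}\ge W^2$. Choosing $W$ as large as possible proves $\Gamma_k(n)=\Omega(n^{1/3}/k^2)$.

### C.3 Cells

Now let $W=D^2\ge16$ be a power of four, and let $Q=5W$. Each block has $4W$ slots, of which the middle $2W$ form its core. We bound $\mathbb E_\mu V_2$ by emptying successively larger intervals around a site and estimating the effect of each step.

Fix a window $\omega$, and let $\beta$ be as above. The *scales* are $T=1,2,4,\dots,W/8$. The *zone* $Z(T,b)$ consists of the slots separated from boundary $b$ by at least $T$ and fewer than $16T$ slots.

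For a set $Z$ of slots, call a placement *$(i,T,Z)$-admissible* if it agrees with $\beta$ outside lane $i$ and puts that lane in $\omega$, with at most $W/T$ sites in each slot of $Z$ and at most one in every other slot. Define
$$\alpha(i,T,b)=\max\big\{\|f_b(\sigma)-f_b(\beta)\|:\ \sigma\text{ is }(i,T,Z(T,b))\text{-admissible}\big\}.$$

**Lemma 6.** *For every $\beta$ and $b$, we have $\sum_{i,T}(T/W)\,\alpha(i,T,b)\le\kappa$.*

*Proof.* Choose at random disjoint sets of lanes, one of size $T$ for each scale $T$. Give each chosen lane a switch that moves it to a placement attaining its value of $\alpha$.

A slot lies in $Z(T,b)$ for at most four scales, and the lanes of each such scale put at most $W$ sites in it. The other chosen lanes put at most one each. The capacity $5W$ is therefore respected. By Lemma 3, the chosen values of $\alpha$ sum to at most $\kappa$. Each lane receives scale $T$ with probability $T/W$, so taking expectations proves the claim. □

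Fix block $u$ of $\omega$ and a lane $i$. For an interval $E$ of at most $W$ slots in this block, let $\mu_E$ be the distribution of $\beta_i$ conditioned on $E$ being empty. This conditioning affects only the fresh injection of $C_{iu}$. For $a\in C_{iu}$ and a core slot $j\in E$, define
$$g_E(a,j)=\mathbb E_{\sigma\sim\mu_E}\,\Delta_j(\sigma\text{ with }a\text{ moved to }j).$$
In particular,
$$g_{\{j\}}(a,j)=\mathbb E_\mu[\Delta_j\mid\sigma(a)=j].\tag{C1}$$

**Lemma 7.** *Let $T$ be a scale. Let $I\subseteq E\subseteq E'$ be intervals of the block, with $I$ in the core, $|I|=T$, $|E'\setminus E|\le8T$, and $|E'|\le W$. Let $b^-<b^+$ be boundaries that enclose $I$ and enclose only slots of $E$. Suppose that $U=U(\beta)$ bounds the norm of $F=f_{b^-}-f_{b^+}$ on all $(i,T,I\cup(E'\setminus E))$-admissible placements. Then, summing over $a\in C_{iu}$ and $j\in I$,*
$$\sum\|g_{E'}(a,j)\|\le\kappa T\,\mathbb EU,\qquad \sum\|g_E(a,j)-g_{E'}(a,j)\|\le\frac{8\kappa^2T^2}{W}\,\mathbb EU.$$

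*Proof.* Draw $\beta$, and from it $\sigma\sim\mu_{E'}$. Independently, draw a set $X$ distributed as the set of occupied slots of $E'\setminus E$ under $\mu_E$. Also draw an independent uniform partition of $C_{iu}$ into $W/(8T)$ ordered groups of size $8T$.

Switch $y_l$ moves the first $|X|$ sites of group $l$, in order, to the slots of $X$. Activating any single switch produces the distribution $\mu_E$. Indeed, the occupants of $X$ form a uniform tuple, and the other sites of the cell are injected uniformly into the core outside $E'$.

Number the sites of the cell and the slots of $I$ from zero. For a shift $s\in\{0,\dots,T-1\}$, let $j_s(a)$ be slot number $(a+s)\bmod T$ of $I$. Switch $v_a$ moves $a$ to $j_s(a)$, overriding $y$.

Let $H(y,v)$ be the value of $F$ at the resulting placement. All these placements are admissible, so $\|H\|\le U$. The function $H$ has degree at most $k$ in $y$ for fixed $v$, and in $v$ for fixed $y$. If $v=0$, then $E$ is empty and $H=0$. If $v=e_a$, then $a$ is the only site in $E$, and $F=\Delta_{j_s(a)}$. Thus
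$$\mathbb EH(0,e_a)=g_{E'}(a,j_s(a)),\qquad \mathbb EH(e_l,e_a)=g_E(a,j_s(a)).$$

Lemma 3 gives $\sum_a\|H(0,e_a)\|\le\kappa U$. Taking expectations and summing over $s$ proves the first bound.

For the second, let $G(v)=\sum_l\big(H(e_l,v)-H(0,v)\big)$. Lemma 3, applied in $y$, gives $\|G\|\le\kappa U$. As $G(0)=0$, applying it again in $v$ gives $\sum_a\|G(e_a)\|\le\kappa^2U$. Finally,
$$\mathbb EG(e_a)=\frac{W}{8T}\big(g_E(a,j_s(a))-g_{E'}(a,j_s(a))\big).$$
Taking expectations and summing over $s$ completes the proof. □

**Lemma 8.** *Every profile satisfies $\mathbb E_\mu V_2\le68\kappa^3W^{3/2}$.*

*Proof.* For a core slot $j$, let $I_T(j)$ be the dyadic interval of the core of length $T$ that contains it. Let $E_T(j)$ extend this interval by $3T$ slots on each side. These intervals lie in the block, increase with $T$, and have length $7T<W$. Omitting the arguments $(a,j)$, we have
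$$g_{\{j\}}=(g_{\{j\}}-g_{E_1})+\sum_{T<W/8}(g_{E_T}-g_{E_{2T}})+g_{E_{W/8}}.\tag{C2}$$
We sum the norms of these terms over all lanes $i$, sites $a\in C_{iu}$, and core slots $j$.

For the first term, apply Lemma 7 with $I=E=\{j\}$, $E'=E_1$, and $U=2$. There are $W$ lanes and $2W$ slots, so the total is at most $32\kappa^2W$.

For the term of scale $T$, fix a dyadic interval $I$ of length $T$. Take $E=E_T$ and $E'=E_{2T}$, or $E'=E$ at the last scale. For $l\in\{0,\dots,T-1\}$, let $b^-$ and $b^+$ be the boundaries separated from $I$ by $T+l$ slots on its left and right.

Every slot of $I\cup(E'\setminus E)$ is separated from each of these boundaries by at least $T$ and fewer than $14T$ slots, so it lies in both zones. Since $F(\beta)=0$, we may take $U=\alpha(i,T,b^-)+\alpha(i,T,b^+)$. Lemma 7 bounds the sum over $a$ and $j\in I$ by $8\kappa^2T^2\,\mathbb EU/W$. This includes the last term of (C2), because $\kappa T\le8\kappa^2T^2/W$ when $T=W/8$.

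As $I$ and $l$ vary, each interior boundary of the block occurs at most once as $b^-$ and at most once as $b^+$. Average over $l$, and sum over $I$, $T$, and $i$. By Lemma 6, the total is at most
$$16\kappa^2\sum_b\mathbb E\sum_{i,T}\frac TW\,\alpha(i,T,b)\le64\kappa^3W.$$
Hence $\sum_{i,a,j}\|g_{\{j\}}(a,j)\|\le96\kappa^3W$ for each block.

There are $W(W+1)$ blocks. Each event $\sigma(a)=j$ in (C1) has probability $1/(2W(W+1))$, and each site lies within $\sqrt2D$ of the corner of its cell. Therefore $\mathbb E_\mu V_2\le48\sqrt2\,\kappa^3WD\le68\kappa^3W^{3/2}$. □

The construction is possible whenever $n\ge1+20W^3(W+1)$. Lemmas 4, 5, and 8 give $B_k\le73\kappa^3W^{3/2}$, while $\mathrm{OPT}\ge W^3$. Choosing the largest feasible power of four yields $\Gamma_k(n)=\Omega(n^{3/8}/k^6)$. In both constructions, small values of $n$ are covered by $\Gamma_k(n)\ge1$. This proves Proposition 4. □

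### C.4 Two variations

The lower bounds persist under the symmetry-breaking inequalities of [1]. Give two fillers the smallest and largest non-depot indices, fix them at stages $2$ and $n$, and form the slots from the remaining stages. Every tour used in the proof then satisfies those inequalities.

In $\mathbb R^3$, replace each site by a ball of radius $1/4$ resting on the plane at that site, and raise the depot to height one. Replace the fillers by distinct balls that intersect the plane in the disk of radius $R$ and rise less than $1/2$ above it. No neighborhood then contains another, and $\mathrm{OPT}$ is at least half the number of sites. Restricting the non-depot points in (1) to the plane shows that $B_k$ exceeds its planar value by at most two. Both lower bounds follow.
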